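# Computing with Continuous-Time Liapunov Systems of Square-Root Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a continuous-time symmetric Hopfield net can be much smaller than the discrete network it simulates. Every convergent computation of a recurrent network of $n$ threshold gates, with arbitrary asymmetric weights, is simulated step by step by a saturated-linear symmetric Hopfield system of dimension $36\sqrt n+O(1)$, which stores the $n$-bit configuration in one real coordinate. The simulation of Šíma and Orponen has dimension $18n+7$. If the input and the final output must be given in binary, one unit per bit, then dimension $n+36\sqrt n+O(1)$ suffices.

Both systems have rational weights of polynomially many bits and need time at most $2^{\mathrm{poly}(n)}$. With unrestricted weights, and with the configuration read from a ratio of two coordinates, the first simulation can be completed within any prescribed time.

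The main ingredient is a symmetric system of dimension $m$ that performs $2^{\Omega(m^2)}$ oscillations, of exponentially small amplitude, before it converges.

## 1. INTRODUCTION

The continuous-time symmetric Hopfield net [4, 8] is a standard model of computation by relaxation. Its dynamics admits a Liapunov function, so it has no periodic orbits. Šíma and Orponen [12, 13] proved that it is nevertheless capable of general terminating computation. They simulate a network of $n$ threshold gates that converges in $t^*$ steps by a Hopfield system of dimension $18n+7$, in time $\Theta(t^*/\varepsilon)$ for a suitably small $\varepsilon$. To our knowledge, no smaller dimension has been published; see [2] for a survey of the area.

Their construction drives the simulation by a binary counter, following discrete-time constructions in [7, 9]. The counter spends a constant number of units on each doubling of the number of pulses, and it also gives exponentially long transients [14]. Since a computation may last about $2^n$ steps, such a clock alone has linear dimension. This looks hard to avoid, because a system of $m$ saturated-linear units has at most $3^m$ saturation patterns.

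In this paper we reduce the dimension to $O(\sqrt n)$, and to $O(\sqrt{\log (nT)})$ for computations of at most $T$ steps. The key observation is that the levels of a counter can share their nonlinear part. Our clock has $L$ levels, each of which multiplies the number of pulses by $2^L$. This multiplication needs a circuit of $O(L)$ units. However, a level has no use for the circuit while the faster levels are working, so it can lend the circuit to them. One copy then serves all levels, and $O(L)$ units produce $2^{L^2}$ pulses. These drive a processor of constant size with analog registers.

The price is precision. In [12], each simulated bit is represented by saturated units at every step. Our registers hold many bits each, and our clock signals are exponentially small.

Several tools come from earlier work. Driving the simulation by a finite clock and directing signals by decreasing weights are both taken from [12]. The stack code, and the use of a data line with a validation line, are due to Siegelmann and Sontag [11]. Symmetric discrete-time analog nets with an external clock were shown to be universal in [15]. Iterated tent maps as a source of oscillations appear in [16], multiplication by constant-speed motion in [1], and alternating updates of two copies of a state in [3]. Our embedding of circuits adapts the slack-variable gadget of Fearnley, Goldberg, Hollender and Savani [5], who show that it performs backpropagation at KKT points of a quadratic program; compare also [10]. We need a version that controls whole trajectories. The shared clock is, to our knowledge, new.

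Section 2 gives the definitions. Section 3 states the results and describes the construction, which is verified in Section 4. Section 5 treats the fast and binary variants, and Section 6 lists open problems.

## 2. PRELIMINARIES

A *threshold logic network* (TLN) $\mathcal N$ of $n$ gates has integer weights $w_{ji}$ and configurations $\mathbf z\in\{0,1\}^n$. All gates are updated in parallel, with $z_j^{(k+1)}=1$ exactly when $w_{j0}+\sum_i w_{ji}z_i^{(k)}\ge0$. A computation *converges in $t^*$ steps* if $t^*$ is the least $k$ with $\mathbf z^{(k+1)}=\mathbf z^{(k)}$. Necessarily $t^*<2^n$.

Write $[z]_+=\max(z,0)$ and $\sigma(z)=\min([z]_+,1)$. A *Hopfield system* of dimension $m$ is
$$
y'=-y+\sigma(\xi),\qquad \xi=Wy+W_0,\qquad y\in[0,1]^m, \tag{1}
$$
where $W$ is symmetric and $\sigma$ acts componentwise. This is the model of [12]. Unit $p$ is *saturated* at 0 or 1 if its *excitation* $\xi_p$ is at most 0 or at least 1, respectively. Norms are Euclidean, and $e_i$ is the $i$th unit vector.

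The *code* of a nonempty binary string $\mathbf z$ is
$$
\langle \mathbf z\rangle=\sum_j(2z_j+1)\,4^{1-j}.
$$
It lies in $[1,2)$ if $z_1=0$ and in $[3,4)$ if $z_1=1$. Codes of distinct strings of length $n$ differ by more than $4^{1-n}$.

**Definition.** A Hopfield system *simulates $\mathcal N$ for $T$ steps* if the following holds. It has a *data* unit and a *flag* unit, whose states after fixed affine rescalings are denoted by $R$ and $F$. All units except the data unit have fixed initial states. If $\mathcal N$ converges from $\mathbf z^{(0)}$ in $t^*\le T$ steps and $R(0)=\langle\mathbf z^{(0)}\rangle$, then there are successive disjoint time intervals $I_0,\dots,I_{t^*}$, the last one unbounded, such that

1. $F>2$ at some time in each interval, and at no time outside them;
2. $|R-\langle\mathbf z^{(k)}\rangle|\le4^{-n}$ throughout $I_k$.

We also use machines with a finite control and a fixed number of binary stacks. A step reads the top bits and pushes, pops or overwrites one bit. The last bit of a stack is never popped. Such machines simulate Turing machines with constant slowdown.

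Store each stack as its code in a *register*. Pushing $z$ is a division by 4 followed by adding $2z+1$. Popping is the reverse, and overwriting adds $0$ or $\pm2$. The machine thus becomes a *program* with states $1,\dots,Q$. Each state applies to one register an instruction
$$
R\leftarrow R+c\quad(c\in\{-3,\dots,3\}),\qquad R\leftarrow4R,\qquad\text{or}\qquad R\leftarrow R/4.
$$
The next state depends on the current state and on which registers then exceed $5/2$. All register values lie in $[\frac14,2]\cup[3,4]$, and only values below 1 are multiplied by 4. The initial state is 1, and a halting state adds 0 forever.

## 3. THE SIMULATION

**THEOREM 1.** *Let $\mathcal N$ be a TLN of $n\ge2$ gates and let $1\le T\le2^n$. There is a number $m=O(\sqrt{\log(nT)})$, with $m\le36\sqrt n+O(1)$, for which the following hold.*

**(a)** *A Hopfield system of dimension $m$ simulates $\mathcal N$ for $T$ steps. Its weights and fixed initial states are rationals of $\mathrm{poly}(n)$ bits, computable from $\mathcal N$ and $T$ in polynomial time. The interval $I_{t^*}$ begins by time $2^{\mathrm{poly}(n)}$.*

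**(b)** *For every $t_{\max}>0$, a Hopfield system of dimension $m+4$, with no bound on its weights, performs the simulation so that $I_{t^*}$ begins before time $t_{\max}$. Here the states of the data and flag units are divided by the state of a reference unit before rescaling. The limit state of one unit, after a fixed affine rescaling, is within $4^{-n}$ of $\langle\mathbf z^{(t^*)}\rangle$.*

**(c)** *A Hopfield system of dimension $n+m+3$, with weights and fixed initial states as in (a), has $n$ terminal units with the following property. If they start in $\mathbf z^{(0)}\in\{0,1\}^n$, and $\mathcal N$ converges from $\mathbf z^{(0)}$ in $t^*\le T$ steps, then from time $2^{\mathrm{poly}(n)}$ on they are saturated at $\mathbf z^{(t^*)}$.*

The choice $T=2^n$ covers all convergent computations. The clock also yields a purely dynamical result.

**THEOREM 2.** *There are Hopfield systems of dimension $m$, with rational weights of $\mathrm{poly}(m)$ bits, in which the excitation of one unit changes sign $2^{\Omega(m^2)}$ times along a single trajectory.*

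We design the clock and the processor in an intermediate model with no symmetry requirement.

### 3.1 Relay systems

A *rectifier circuit* in the ordered variables $x_1,\dots,x_d$ is a sequence of *gates*. Each gate has the value $[\alpha]_+$, where its *argument* $\alpha$ is an affine function of the variables and the values of earlier gates.

A *relay system* consists of such a circuit and finitely many *relays*. Relay $r$ belongs to a variable $x_{i(r)}$. It has a *strength* $c_r$ and an argument
$$
\alpha_r=\epsilon_rx_{i(r)}-\theta_r,\qquad \epsilon_r=\pm1,
$$
where $\theta_r$ is affine in the variables and gate values. Ideally, the relay adds $c_r$ to the velocity of its variable whenever $\alpha_r>0$.

Fix a tolerance $0<\eta\le10^{-6}$. A gate or relay is *off* if its argument is below $-\eta$. We always compute $\sigma(z)$ by two gates, as $[1-[1-z]_+]_+$. One of them is off whenever $z\notin[-\eta,1+\eta]$.

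A *run* is a continuous path $x(\tau)$ on $[0,\tau_1]$ or $[0,\infty)$, continuously differentiable in the interior, with the following property. At each interior time there are numbers $h_r\in[0,1]$, with $h_r=1$ if $\alpha_r>\eta$ and $h_r=0$ if $r$ is off, such that
$$
\Big|x_i'-\sum_{r:\,i(r)=i}c_rh_r\Big|\le\eta\max_{r:\,i(r)>i}h_r\qquad(i=1,\dots,d). \tag{2}
$$
An empty maximum is 0.

A point is *safe* if, for every relay $r$ that is not off, every path in the circuit from a variable $x_j$ with $j\ge i(r)$ to $\theta_r$ contains a gate that is off. Thus later variables may control earlier ones, but only through locally constant signals. Lemma 1 will show that a symmetric system can realize any relay system whose runs are safe and of bounded length.

We say that a variable $x$ *follows* a target $\theta$ at speed $v$ if it has two relays, with strengths $\pm v$ and arguments $\pm(\theta-x)$. In a run we then have $|x'|\le v+\eta$. While $|x-\theta|>\eta$, the variable moves towards $\theta$ at a speed within $\eta$ of $v$. Once it is within $\eta$ of a constant target, it stays so.

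### 3.2 The clock

Fix a program with $Q$ states and an integer $L\ge1$. Put
$$
K=2^L,\qquad D_\ell=(1000K)^{L-\ell},\qquad M=400+2Q,
$$
and assume $\eta D_0\le10^{-6}$.

The tent map $\Theta(z)=[1-[2z-1]_+-[1-2z]_+]_+$ uses three gates. Its iterate $\Theta^{L+1}$ vanishes outside $[0,1]$ and has $K$ teeth of slope $\pm2K$ inside. Define
$$
P(q)=2\,\sigma\!\Big(\tfrac12+10^4\big(\Theta^{L+1}(q-50)-\tfrac12\big)\Big)-1 .
$$
This function equals $-1$ except on $K$ pulses inside $[50,51]$, on top of which it equals 1. The edges of the pulses have width $10^{-4}/(2K)$, and their midpoints are $1/(2K)$ apart.

The clock variables are $q_0,p_1,q_1,\dots,p_L,q_L$, in this order. Initially $q_0=70$ and the others are 0. The variable $q_0$ has one relay, with strength $-1/D_0$ and argument $q_0$. For $\ell\ge1$ write $w_\ell=q_\ell-p_\ell$, and introduce the gates
$$
g_\ell=\Big[q_{\ell-1}-M\sigma(w_\ell-20)-M\sum_{1\le j<\ell}\sigma(21-w_j)\Big]_+, \tag{3}
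$$
$$
s_\ell=\Big[P(g_1+\dots+g_L)-2\sigma(w_\ell-10)-2\sum_{1\le j<\ell}\sigma(31-w_j)\Big]_+ . \tag{4}
$$
Both $p_\ell$ and $q_\ell$ follow the target $100s_\ell$, at speeds $2/D_\ell$ and $1/D_\ell$ respectively. Repeated subexpressions are computed only once. In particular, there is a single copy of $P$.

Informally, a slow descent of $q_{\ell-1}$ sends $K$ pulses to level $\ell$. Each pulse raises $p_\ell$ and $q_\ell$ to 100. Afterwards $p_\ell$ falls faster than $q_\ell$, so $w_\ell$ rises to 50 and returns to 0. While $w_\ell$ is large, (3) and (4) pass the circuit $P$ to level $\ell+1$, which uses the descent of $q_\ell$ in the same way. The circuit is returned before the next pulse of level $\ell$ is due.

### 3.3 The processor

After the clock variables come $b$, then $a$, and then the registers. Both $a$ and $b$ hold a program state and start at 1. Put $\varphi=60-q_L$, and for $k=1,3,5$ define
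$$
G_k=M\Big(\sigma\big(\tfrac{k-\varphi}{\eta}\big)+\sigma\big(\tfrac{\varphi-k-1}{\eta}\big)+\sigma(31-w_L)\Big).
$$
A term $-G_k$ keeps a relay off except near the *slot* $k\le\varphi\le k+1$ of a descent of $q_L$.

The first slot executes an instruction. For each state $j$, the register $R$ on which it acts gets a relay of strength $c$ with argument
$$
R-\chi(\varphi-1)-G_1-M\sigma(4(a-j)-1)-M\sigma(4(j-a)-1). \tag{5}
$$
Here $(c,\chi)$ is $(c,0)$ for adding $c$, $(6,8)$ for multiplying by 4, and $(-6,2)$ for dividing by 4.

The second slot computes the next state. The values $\sigma(4(a-j)-\frac32)$ for all states $j$, together with $\sigma(4R-\frac{19}2)$ for all registers $R$, describe the current state and the tests. Let $\mathrm{next}\in[1,Q]$ be computed from these values alone by a constant-size circuit that gives the successor state when they are the correct bits. The variable $b$ has relays of strengths $\pm2Q$ with arguments $\pm(\mathrm{next}-b)-G_3$.

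The third slot copies $b$ into $a$. The variable $a$ has relays of strengths $\pm2Q$ with arguments $\pm(b-a)-G_5$.

Finally, to stop the system, we subtract $\Omega=M\sigma((30-q_0)/\eta)$ from the argument of every relay except that of $q_0$.

## 4. FORMAL VERIFICATION

Lemma 1 turns a relay system into a Hopfield system. Lemma 2 analyzes the clock, and Lemma 3 the processor. The second part of Lemma 1 is needed only for Theorem 1(c).

**LEMMA 1.** *Given a rational relay system and rationals $\eta$ and $\Lambda\ge1$, one can compute in polynomial time positive rationals $\gamma\le\eta^3$ and $\mu_0$, and for each rational $0<\mu\le\mu_0$ a Hopfield system, as follows. The system has $d$ main units, with state vector $y$, and two auxiliary units for each gate and each relay. The auxiliary units start at 0.*

*Put $\Gamma=\mathrm{diag}(\gamma,\dots,\gamma^d)$. Suppose that $|x^0|\le\Lambda$, and that every run from $x^0$ consists of safe points and has length at most $\Lambda$.*

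1. *If $y(0)=\frac12+\Gamma x^0$, then all excitations stay below 1, and there is a run $x$ from $x^0$ such that for all $t\ge0$,*
$$
\big|\Gamma^{-1}(y(t)-\tfrac12)-x(\mu t)\big|\le\eta. \tag{6}
$$
2. *Let a continuous signal $\pi(t)$ be added to the excitations of the main units on $[0,t_1]$, and put $\Pi(t)=\int_t^{t_1}\pi$. Suppose that $|\pi|,|\Pi|\le\frac18$ and $\int_0^{t_1}|\Pi|\le1$. Then part 1 holds on $[0,t_1]$, with $y+\Pi$ in place of $y$ in the initial condition and in (6).*

PROOF. We prove both parts together, taking $\pi=\Pi=0$ in part 1.

*The system.* Regard each relay as a further gate whose value is not used, and number all gates $1,\dots,k$ in topological order. The weight of a path is the product of its coefficients. Let $J\ge1$ bound the sum of the absolute weights of all paths from variables to arguments. Every argument is then a $J$-Lipschitz function of $x$. Choose $\gamma\le\min(\eta^3,1/(32\Lambda))$, then $\zeta$, and then $\beta\le1/20$, so that
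$$
\gamma^2J\sum_r|c_r|\le\eta,\qquad \zeta=\frac{\eta\gamma^d}{2J},\qquad 137\beta^2\Lambda<\zeta .
$$

Pass to the variables $X=\Gamma x$, and multiply the argument and value of gate $g$ by $\lambda^g$. The circuit becomes $u=[Au+BX+B_0]_+$, with $A$ strictly lower triangular. Choose $\lambda\in(0,1]$ so small that $\|A\|,\|B\|,|B_0|\le\beta$.

Let $f_r=\epsilon_rc_r\gamma^{2i(r)}\lambda^{-r}$ for relays, and $f_g=0$ for the other gates. Choose $\mu_0$ with $\mu_0|f|\le\min(\beta,\lambda^k\eta/8)$. All these choices can be made in polynomial time.

The auxiliary units are $U=(u,v)\in[0,1]^{2k}$. With the abbreviations
$$
\alpha=Au+B(y-\tfrac12)+B_0,\qquad e=u-v-\alpha,
$$
the excitations are
$$
\xi_y=y+B^{\mathsf T}e,\qquad \xi_u=\alpha+A^{\mathsf T}e+\mu f,\qquad \xi_v=-\alpha. \tag{7}
$$
They are the partial derivatives of $\frac12|y|^2+(u-v)\cdot\alpha-\frac12|\alpha|^2+\mu f\cdot u$. Hence the weight matrix is symmetric.

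*The auxiliary units contract.* Let $\Phi(U,X)$ and $e(U,X)$ denote $([\xi_u]_+,[\xi_v]_+)$ and $e$ when $y-\frac12=X$. The map $\Phi$ is $\frac12$-Lipschitz in $U$ and $2\beta$-Lipschitz in $X$. The map $e$ is 2-Lipschitz in $U$ and $\beta$-Lipschitz in $X$. So $\Phi(\cdot,X)$ has a unique fixed point $U^*(X)$, which is $4\beta$-Lipschitz in $X$.

For $|X|\le1$ we have $|\Phi(0,X)|\le5\beta$, and thus $|U^*(X)|\le10\beta$. For the same reason, as long as $|y-\frac12|\le1$, the trajectory satisfies
$$
|U|\le10\beta,\qquad |\Phi|\le10\beta\le\tfrac12,\qquad |B^{\mathsf T}e|\le22\beta^2<\tfrac18. \tag{8}
$$
In particular, $U'=-U+\Phi$.

*The force at the fixed point.* Fix $X$, take $U=U^*(X)$, and write $e^*=e(U^*,X)$ and $\psi=A^{\mathsf T}e^*+\mu f$. Since $v+\alpha=[\alpha]_+$, we have
$$
e^*=[\alpha+\psi]_+-[\alpha]_+=H\psi,\qquad H=\mathrm{diag}(h_g),\quad h_g\in[0,1].
$$
We may take $h_g=1$ when $\alpha_g>|\psi|$ and $h_g=0$ when $\alpha_g<-|\psi|$. It follows that
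$$
\psi=\mu\sum_{j\ge0}(A^{\mathsf T}H)^jf,\qquad |\psi|\le2\mu|f|\le\lambda^k\eta/4 .
$$
Let $u^\circ,\alpha^\circ$ be the exact values and arguments of the rescaled circuit at $X$. Then $|u-u^\circ|\le\beta|u-u^\circ|+|\psi|$, whence $|\alpha-\alpha^\circ|\le|\psi|$. Consequently, $h_g=1$ if the original argument of $g$ at $\Gamma^{-1}X$ exceeds $\eta/2$, and $h_g=0$ if it is below $-\eta/2$.

Expand the series for $\psi$ over paths. The powers of $\lambda$ cancel, and
$$
\frac{(B^{\mathsf T}e^*)_i}{\mu\gamma^i}=\sum_r\epsilon_rc_r\,\gamma^{2(i(r)-i)}\,h_rJ_{ri}. \tag{9}
$$
Here $J_{ri}$ is the sum, over all paths from $x_i$ to the argument of $r$, of the original path weight times the numbers $h_g$ of the intermediate gates.

Suppose now that $x$ is safe and $|X-\Gamma x|\le\zeta$. The arguments at $x$ and at $\Gamma^{-1}X$ differ by at most $\eta/2$. So $h_g=0$ for gates that are off at $x$, and $h_g=1$ for gates whose argument at $x$ exceeds $\eta$. If $h_r>0$, safety gives $J_{ri}=0$ for $i>i(r)$ and $J_{ri}=\epsilon_r$ for $i=i(r)$. The terms with $i(r)>i$ have total absolute value at most $\eta\max_{i(r)>i}h_r$, by the choice of $\gamma$. Thus (9) is a velocity permitted by (2) at $x$.

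*Tracking.* Put $X(t)=y(t)+\Pi(t)-\frac12$. Define $x$ and the error $E$ by
$$
\Gamma x(\mu t)=\Gamma x^0+\int_0^tB^{\mathsf T}e^*(X)\,dt,\qquad E(t)=X(t)-\Gamma x(\mu t).
$$
Consider the three conditions $|E|<\zeta$, $|X|<\frac18$, and "$x(\mu t)$ is safe". They are open conditions, and they hold at $t=0$. Suppose that one of them first fails at time $\bar t$.

By the previous step, $x$ is a run on $[0,\mu\bar t]$. Its endpoint is therefore safe, and its length is at most $\Lambda$. By (8), the main units are unsaturated before $\bar t$, so $X'=B^{\mathsf T}e(U,X-\Pi)$. With $\Delta=|U-U^*(X)|$, we obtain almost everywhere
$$
|E'|\le2\beta\Delta+\beta^2|\Pi|,\qquad |X'|\le\mu|x'|+|E'|,
$$
$$
\Delta'\le-\tfrac12\Delta+2\beta|\Pi|+4\beta|X'|\le-\tfrac14\Delta+3\beta|\Pi|+4\beta\mu|x'|.
$$
Integration gives $\int_0^{\bar t}\Delta\le4\beta(10+3+4\Lambda)\le68\beta\Lambda$. Hence $|E(\bar t)|\le137\beta^2\Lambda<\zeta$ and $|X(\bar t)|\le2\gamma\Lambda+\zeta<\frac18$, a contradiction. So the three conditions always hold, and they imply the lemma. $\square$

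In the next two lemmas we consider any run of the system of Section 3 that starts within $\eta$ of the intended initial point in each coordinate. A run that ends early exhibits an initial part of the behavior described. Let $\tau_f\le41D_0$ be the time at which $q_0$ reaches 30. Until then $\Omega=0$.

**LEMMA 2.** *Up to time $\tau_f$, the following holds for each $\ell=0,\dots,L$. There are $K^\ell$ disjoint intervals, called the sweeps of level $\ell$, in each of which $q_\ell$ falls from 60 to 40 with*
$$
|q_\ell'+1/D_\ell|\le\eta,\qquad w_j\ge31\quad(1\le j\le\ell).
$$
*At all other times, either $q_\ell\notin[40,60]$, or $\ell\ge1$ and $w_\ell\le1$.*

*The clock relays satisfy the safety condition throughout. At time $\tau_f$, all $p_\ell,q_\ell$ with $\ell\ge1$ are within $\eta$ of 0.*

PROOF. Since $0\le s_\ell\le1$, all $p_\ell$ and $q_\ell$ remain in $[-\eta,100+\eta]$.

Call level $\ell$ *selected* if $w_\ell<11$ and $w_j>30$ for $1\le j<\ell$. If it is not selected, the argument in (4) is at most $-1$, whatever the value of $P$. If it is selected, all $g_j$ with $j\ne\ell$ are off, and $g_\ell=[q_{\ell-1}]_+$. In both cases,
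$$
s_\ell=\Big[P(q_{\ell-1})-2\sigma(w_\ell-10)-2\sum_{1\le j<\ell}\sigma(31-w_j)\Big]_+ . \tag{10}
$$

We use induction on $\ell$; the case $\ell=0$ is immediate. Outside the sweeps of level $\ell-1$, (10) gives $s_\ell=0$. Inside such a sweep the sum in (10) vanishes. There $s_\ell=0$ whenever $P(q_{\ell-1})=-1$, and $s_\ell=1$ whenever $P(q_{\ell-1})=1$ and $w_\ell\le10$.

Measure time in units of $D_\ell$. The speeds of $p_\ell$ and $q_\ell$ are then 2 and 1, up to $10^{-6}$. During a sweep of level $\ell-1$, the signal $P(q_{\ell-1})$ starts at $-1$ and performs $K$ cycles. Each cycle consists of a rising edge, a high plateau, a falling edge and a low plateau. Edges last at most $0.06$, and plateaus at least 400.

Suppose a cycle begins with $|p_\ell|,|q_\ell|\le\eta$. During the rising edge both stay below $0.13$ in absolute value. On the high plateau the target is 100 as long as $w_\ell\le10$. With this target, $w_\ell$ decreases while $p_\ell<100-\eta$, and is at most $2\eta$ afterwards. Hence $w_\ell\le1$ on the whole plateau, and both variables come within $\eta$ of 100. During the falling edge they stay within $0.13$ of 100, so still $w_\ell\le1$.

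On the low plateau the target is 0. At time $\tau$ after its beginning,
$$
\big|p_\ell-[100-2\tau]_+\big|\le0.2,\qquad \big|q_\ell-[100-\tau]_+\big|\le0.2 .
$$
So $q_\ell$ passes once through $[40,60]$ at the required speed, with $w_\ell>39$. This is a sweep of level $\ell$. The inequalities for $j<\ell$ are inherited from the enclosing sweep. By $\tau=101$, both variables are within $\eta$ of 0, and they remain so until the next cycle. This completes the induction.

It remains to check safety. The relay of $q_0$ has $\theta_r=0$, and $\Omega$ depends only on $q_0$. For the relays of $p_\ell$ and $q_\ell$, every path in question passes through $s_\ell$. Suppose that $s_\ell$ is not off. Then level $\ell$ is selected and $P(q_{\ell-1})>-1$. We are therefore on an edge or a high plateau of a sweep of level $\ell-1$, and $w_\ell\le1$.

A path to $s_\ell$ from $p_\ell$ or a later variable passes through $\sigma(w_\ell-10)$, through $\sigma(w_\ell-20)$, or through some $g_j$ with $j\ne\ell$. Each of these contains a gate that is off. $\square$

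**LEMMA 3.** *There is a constant $C$, depending only on the program, with the following property. Suppose that the stack heights never exceed $S$, that $0<\delta\le\frac18$, and that $\eta\le\delta/(C\,4^SK^L)$.*

*Then the $k$th sweep of level $L$ executes the $k$th instruction. At all times each register is within $\delta$ of its correct value, except that during a sweep the register being modified is within $\delta$ of some number between its old and new values. All points of the run are safe, and its length is at most $CLD_0$.*

PROOF. All implied constants depend only on the program. Sweeps are those of level $L$, and we first consider times up to $\tau_f$.

As long as the registers lie in $[0,5]$ and $a,b\in[0,Q+1]$, a term $-M$ switches any processor relay off. Outside the sweeps, all $G_k$ are at least $M$ by Lemma 2. By (2), the processor variables are then exactly constant.

A sweep lasts less than 21 time units, and in it $|\varphi'-1|\le\eta$. The function $G_k$ vanishes in its slot and is at least $M$ elsewhere, except in two fringes of duration $O(\eta)$. Thus a processor variable moves by $O(\eta)$ outside its slot.

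Assume inductively that a sweep starts with $a$ and $b$ within $\frac1{16}$ of the current state, and with the registers within $\delta$ of their values. Among the relays (5), all are off except that of the current state. In the first slot its argument is $\alpha=R-\chi(\varphi-1)$. Let $R_0$ be the actual value of $R$ when the slot begins.

For an addition, $\alpha=R$ stays above $\eta$, and the result is $R_0+c+O(\eta)$.

For a multiplication or division, $\alpha'=ch-\chi+O(\eta)\le-1$, and $h=1$ until $\alpha$ reaches $\eta$. This takes time $R_0/(\chi-c)+O(\eta)<0.6$. After a further time $O(\eta)$ the relay is off, and it stays off. The result is
$$
R_0+\frac{cR_0}{\chi-c}+O(\eta),
$$
which is $4R_0+O(\eta)$ or $R_0/4+O(\eta)$, as required.

Each sweep therefore multiplies the error in a register by 1, 4 or $\frac14$, according to the instruction, and adds $O(\eta)$. A factor 4 belongs to a pop and a factor $\frac14$ to a push. The product of any consecutive factors is thus at most $4^{S+1}$. The accumulated error is $O(4^SK^L\eta)$, which is at most $\delta$ for large $C$. Within the slot, the motion is monotone up to $O(\eta)$.

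In the second slot and its fringes, $a$ and the registers are within $\frac18$ of their correct values. Every $\sigma$ that feeds $\mathrm{next}$ then has input at most $-1$ or at least 2. Hence $\mathrm{next}$ is constantly the correct successor, and every path to it from a variable contains a gate that is off. The relays of $b$ therefore satisfy the safety condition, and $b$ comes within $\eta$ of the successor.

In the third slot, $|b'|\le\eta$ and $a$ comes within $\eta$ of $b$. Both end the sweep within $O(\eta)$ of the successor, independently of their earlier errors. This closes the induction. For the relays of $a$ and of the registers, $\theta_r$ involves only earlier variables, so the safety condition is automatic.

After $\tau_f$, the variable $q_0$ reaches $30-\eta$ within time $2\eta D_0$. Meanwhile the other clock variables stay within $10^{-5}$ of 0. All gates $s_\ell$ and all processor relays are then off, so these points are safe.

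From then on $\Omega=M$, and every relay except that of $q_0$ is off. By (2), the other variables are constant, while $q_0$ is nonincreasing and at least $-\eta$. This situation persists. The length bound follows because $O(L)$ variables move at bounded speed for time at most $42D_0$, after which only $q_0$ moves. $\square$

PROOF OF THEOREM 1(a). We first bound the weights of $\mathcal N$. Given $w\in\mathbb Q^r$ and an integer $N\ge1$, the algorithm of Frank and Tardos [6] finds in polynomial time an integer vector $\bar w$ with $\|\bar w\|_\infty\le2^{4r^3}N^{r(r+2)}$, such that $w\cdot z$ and $\bar w\cdot z$ have the same sign for all integer $z$ with $\|z\|_1\le N-1$. Applying it to each gate, with $r=n+1$ and $N=n+2$, gives a description of $\mathcal N$ with $\mathrm{poly}(n)$ bits.

Use a fixed program with a data stack, a one-bit flag stack, a stack holding this description, and work stacks. The flag has code 1 when lowered and 3 when raised, and it starts lowered. In each round, the program computes the successor of the configuration on the data stack, restores that stack, and raises the flag. If the successor equals the configuration, it halts. Otherwise it lowers the flag and replaces the configuration by its successor.

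This takes at most $Tn^{C_1}$ instructions, for a constant $C_1$, with stack heights $S=\mathrm{poly}(n)$. Choose
$$
L=\Big\lceil\sqrt{\log_2(Tn^{C_1})}\,\Big\rceil\le\sqrt n+O(1),
$$
so that the $K^L=2^{L^2}$ sweeps suffice. Apply Lemma 3 with $\delta=4^{-n-1}$ and a suitable $\eta$ of $\mathrm{poly}(n)$ bits, and then apply Lemma 1.

Let $I_k$ extend from the start of the sweep that raises the flag for $\mathbf z^{(k)}$ to the end of the sweep that lowers it, with times divided by $\mu$. By (6), the data error in $I_k$ is at most $4^{-n}/2$. The flag exceeds $5/2$ somewhere in each interval and stays below $3/2$ outside them. The last interval is unbounded and begins before $41D_0/\mu=2^{\mathrm{poly}(n)}$.

Finally we count units. Each level has two variables, four expressions $\sigma(\cdot)$ of two gates each, the gates $g_\ell$ and $s_\ell$, and four relays. By Lemma 1 it costs $2+2\cdot14=30$ units. The circuit $P$ costs $6L+O(1)$ units, and the rest costs $O(1)$. The dimension is $36L+O(1)$. $\square$

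PROOF OF THEOREM 2. Take a program that halts at once, and add a gate with argument $q_L-50$. By (6) and (7), the excitation of its unit $v$ is negative at the start of every sweep of level $L$ and positive at its end. There are $2^{L^2}$ sweeps, and the dimension is $36L+O(1)$. $\square$

Lemmas 1 and 3 apply to any program. In particular, a Turing machine that halts in space $s\ge n$ on inputs of length $n$ can be run, from the code of its input, in dimension $O(\sqrt s)$ with weights of $\mathrm{poly}(s)$ bits.

## 5. TWO VARIANTS OF THE SIMULATION

In this section $i$ denotes the index of the data unit.

### 5.1 Arbitrarily short time

PROOF OF THEOREM 1(b). Let $\mathcal H$ be the system of part (a), with weights $W,W_0$ and full state vector $y$. Only finitely many of its trajectories matter. Their excitations stay below 1, so they also solve (1) with $[\cdot]_+$ in place of $\sigma$. We exploit the homogeneity of this equation.

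Put $s_1=42D_0/\mu$. For parameters $\kappa>1$ and $\nu,\varepsilon\in(0,1)$, let $t_1=s_1/\kappa$. Add four units, and use the symmetric excitations
$$
\begin{aligned}
\xi&=\kappa(Wy+\nu W_0\,y_{\rm ref})-y_{\rm stop}\mathbf 1+\nu y_{\rm out}e_i,\\
\xi_{\rm ref}&=\kappa(y_{\rm ref}+\nu W_0\cdot y)-y_{\rm stop},\\
\xi_{\rm out}&=y_{\rm out}+\nu y_i,\\
\xi_{\rm tim}&=1+y_{\rm stop},\\
\xi_{\rm stop}&=y_{\rm tim}-(1-e^{-t_1})-y_{\rm ref}-\mathbf 1\cdot y .
\end{aligned}
$$
Multiply the initial state of $\mathcal H$ by $\varepsilon$, start $y_{\rm ref}$ at $\varepsilon/\nu$, and start the other new units at 0. We shall choose $\kappa$ large, then $\nu$ small, and then $\varepsilon$ small.

Clearly $y_{\rm tim}=1-e^{-t}$, and $y_{\rm stop}=0$ up to time $t_1$. The vector $Z=(y,\nu y_{\rm ref},y_{\rm out})$ satisfies
$$
|Z'|\le C_\kappa|Z|, \tag{11}
$$
with $C_\kappa$ independent of $\nu$ and $\varepsilon$. So $Z=O(\varepsilon)$ on $[0,t_1+1]$, and for small $\varepsilon$ its units do not saturate at 1 there.

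On $[0,t_1]$, substitute $Z(t)=\varepsilon e^{(\kappa-1)t}(Y,Y_{\rm ref},Y_{\rm out})(\kappa t)$. This gives, on $[0,s_1]$,
$$
\begin{aligned}
Y'&=-Y+\big[WY+W_0Y_{\rm ref}+\tfrac\nu\kappa Y_{\rm out}e_i\big]_+,\\
Y_{\rm ref}'&=-Y_{\rm ref}+\big[Y_{\rm ref}+\nu^2W_0\cdot Y\big]_+,\\
Y_{\rm out}'&=-(1-\tfrac1\kappa)Y_{\rm out}+\tfrac\nu\kappa Y_i .
\end{aligned}
$$
For $\nu=0$, the solution is the trajectory of $\mathcal H$, with $Y_{\rm ref}=1$ and $Y_{\rm out}=0$. By continuous dependence, as $\nu\to0$ the ratio $y(t)/(\nu y_{\rm ref}(t))$ converges uniformly on $[0,t_1]$ to the state of $\mathcal H$ at time $\kappa t$.

On $[t_1,t_1+\nu]$, the vector $Z$ changes by $O_\kappa(\nu)|Z(t_1)|$, by (11). As $\varepsilon\to0$, the value $y_{\rm stop}(t_1+\nu)$ is bounded below by a positive constant. Such a bound continues to hold as long as $Z=O(\varepsilon)$. For small $\varepsilon$, it saturates all units of $y$ and $y_{\rm ref}$ at 0. These units then decay in proportion to $e^{-t}$, so $Z$ does remain $O(\varepsilon)$. Their ratios are constant from time $t_1+\nu$ on.

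The limit of $y_{\rm out}$ is $\nu\int_0^\infty y_i\,dt$. The part of the integral after $t_1+\nu$ equals $y_i(t_1+\nu)$. Hence the limit, divided by $\nu\varepsilon e^{(\kappa-1)t_1}$, differs from the state of the data unit of $\mathcal H$ at time $s_1$ by at most $2t_1+o(1)$ as $\nu\to0$.

Choose $\kappa$ so that $t_1<t_{\max}$ and $2t_1<\gamma^i4^{-n-1}$. The slack in the proof of part (a) then absorbs all errors for small $\nu$ and $\varepsilon$. $\square$

### 5.2 Binary input and output

PROOF OF THEOREM 1(c). Modify the program so that the flag stays lowered until the final configuration is known. Then, for each $k$ with $z_k^{(t^*)}=1$, it places $0^k$ and $0^{2k}$ on two further stacks, and raises and lowers the flag. We take $m$ large enough for this program too, padding with isolated units where necessary.

Build the system as before, with $\delta=16^{-n}/100$ and $\mu\le\gamma^{d+1}$. Let $R_1,R_2$ be the rescaled states of the two new register units, and put $Z_1=1-\frac34R_1$ and $Z_2=1-\frac34R_2$. Ideally, $(Z_1,Z_2)=(4^{-k},16^{-k})$ while $k$ is being reported. Define affine functions of the main units by
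$$
\Psi_j(y)=\frac{\gamma^d}{10}\Big(16^{-n}-\big(Z_2-2\cdot4^{-j}Z_1+16^{-j}\big)-5(3-F)\Big).
$$
On the unit cube, $|\Psi_j|\le1$ and $|\nabla\Psi_j|\le1$.

Put $\nu=\mu^{10}$. Add terminals $o_1,\dots,o_n$, a reset unit $\varrho$, a loading unit $\iota$ and a guard unit $\omega$, with excitations
$$
\begin{aligned}
\xi_{o_j}&=2o_j-3\varrho-2\cdot4^{-j}\iota+\nu\Psi_j(y)-2\nu\omega,\\
\xi_\varrho&=-1+\iota-3\textstyle\sum_jo_j,\\
\xi_\iota&=\varrho-\textstyle\sum_j2\cdot4^{-j}o_j-4\gamma^iy_i,\\
\xi_\omega&=\omega+\mu^4-2\nu\textstyle\sum_jo_j .
\end{aligned}
$$
For symmetry, add $\pi=-4\gamma^i\iota\,e_i+\nu\sum_jo_j\nabla\Psi_j$ to the excitations of the main units. Initially $o=\mathbf z^{(0)}$, $\varrho=1$ and $\iota=\omega=0$. The data unit starts at the rescaled value $\langle0^n\rangle+4$.

We have $\varrho=e^{-t}$ and $\iota\le te^{-t}$. The guard is nondecreasing, satisfies $\omega\le\mu^4t$, and reaches $\frac12$ by time $t_1=\mu^{-4}$.

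The signal $\pi$ meets the conditions of Lemma 1 on $[0,t_1]$. Its first term contributes at most $4\gamma$ to $|\pi|$ and $|\Pi|$, and at most $8\gamma$ to $\int|\Pi|$. Its second term contributes at most $\mu^9$, $\mu^5$ and $\mu$, respectively.

*Loading.* Let $V=1-\sum_j2\cdot4^{-j}z_j^{(0)}\in(\frac13,1]$. Always $o_j\ge z_j^{(0)}e^{-t}$, so $\xi_\iota\le Ve^{-t}$. Up to time $t_0=\ln(32/\eta)$ we have $\nu<e^{-t}$. The terminals are therefore saturated at 0 until $t_0$, and there $\xi_\iota\ge Ve^{-t}-4\gamma$.

Since $\int_0^{t_1}\iota=\int_0^{t_1}\sigma(\xi_\iota)-\iota(t_1)$, it follows that
$$
\Big|\int_0^{t_1}\iota\,dt-V\Big|\le e^{-t_0}+4\gamma t_0+t_1e^{-t_1}\le\frac{3\eta}{32}.
$$
Moreover, $\langle0^n\rangle+4-4V=\langle\mathbf z^{(0)}\rangle$. Hence $\Gamma^{-1}(y(0)+\Pi(0)-\frac12)$ is within $\eta$ of the intended initial point. By Lemmas 1 and 3, the program is executed correctly on $[0,t_1]$, with errors at most $\delta+\eta+\mu^4$ in $F$, $R_1$ and $R_2$.

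*Reporting.* While the flag is lowered, all $\Psi_j$ are negative. While $k$ is being reported, the inner bracket of $\Psi_j$ ideally equals $(4^{-k}-4^{-j})^2$. This is 0 for $j=k$ and at least $9\cdot16^{-n}$ otherwise. The register errors change the outer bracket by less than $16^{-n}/2$.

Suppose that $z_j^{(t^*)}=0$. Then $\Psi_j\le0$ up to time $t_1$, and $\Psi_j\le1\le2\omega$ afterwards. So $\xi_{o_j}\le-e^{-t}$ as long as $o_j\le e^{-t}$. The terminal is therefore saturated at 0 forever.

Suppose that $z_j^{(t^*)}=1$. Then $\Psi_j\ge\gamma^d16^{-n}/20\ge\mu$ on an interval of length $1/\mu$ inside $[\mu^{-1},\mu^{-2}]$. On this interval $3\varrho+\iota+2\nu\omega\le\nu\mu/2$, and so
$$
o_j'\ge\min(o_j+\nu\mu/2,\;1-o_j).
$$
Thus $o_j$ reaches $\frac34$ within time $11\ln(1/\mu)+O(1)<1/\mu$. From then on $\xi_{o_j}\ge\frac32-3\varrho-\iota-3\nu\ge1$, whatever the other units do. $\square$

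## 6. CONCLUSIONS AND OPEN PROBLEMS

A symmetric system of $m$ units can generate $2^{\Omega(m^2)}$ usable clock pulses. As a result, dimension $O(\sqrt n)$ suffices for all convergent computations of $n$ threshold gates when the configuration is encoded in one coordinate. With binary input and output, only $O(\sqrt n)$ units are needed beyond the $n$ terminals.

We have not proved that the square root is optimal. Is the number of changes of saturation pattern along a trajectory always $2^{O(m^2)}$, whatever the weights? Theorem 2 shows that no smaller order in the exponent is possible.

Parts (a) and (b) of Theorem 1 achieve short weights and short time separately. It would be interesting to obtain dimension $o(n)$, weights of polynomially many bits, and time $t^*\cdot\mathrm{poly}(n)$ together. Finally, our clock oscillates with exponentially small amplitude. Can the state of a unit cross from $\frac14$ to $\frac34$ a superexponential number of times?
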